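\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\begin{document}
\title{One splitting integrator or two: Hybrid Monte Carlo on Gaussian targets from an arbitrary starting point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Splitting integrators for Hybrid Monte Carlo are commonly designed by minimizing the function $\rho$ of Blanes, Casas and Sanz-Serna. For a $d$-variate Gaussian target, proposals are often accepted at stationarity if $d\rho=\mathcal O(1)$. We determine how far this guarantee extends to other starting points. For a single integrator it does not extend: on an isotropic Gaussian, with a fixed step-length and $\rho\le1$, there are starting points from which the chain needs $d\sqrt\rho/5$ steps to converge, however the trajectory lengths are chosen. The loss disappears if a coin decides, once per trajectory, whether drifts and kicks exchange their roles. On Gaussian targets the average of the two energy errors is of order $\rho$ at every point of phase space. After a slight rescaling of the coefficients, and with non-resonant random trajectory lengths, the chain converges from every starting point in logarithmically many steps if $d\rho\le1$. For the Verlet method on Gaussians of bounded condition number, the coin lowers the worst-case cost from order at least $d^{1/2}$, which no schedule of step-lengths can avoid, to $d^{1/4}$, and for one-time-step (Langevin) proposals to $d^{1/3}$, up to a logarithm. A non-Gaussian example shows that integrators with nonnegative coefficients cannot provide this cancellation for all targets.
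\end{abstract}\bigskip

\noindent AMS numbers: 65C05, 65P10, 60J22

\noindent Keywords: Hybrid Monte Carlo method, splitting integrator, Verlet method, energy error, transient phase, mixing time, lower bound

\section{Introduction}

This paper studies how much of the accuracy that an integrator displays in a stationary Hybrid Monte Carlo (HMC) simulation \cite{duane} is available before stationarity has been reached. Blanes, Casas and Sanz-Serna \cite{bcs} attach to each palindromic splitting integrator a function $\rho(h)$ of the step-length and choose the coefficients that make it small. Their criterion underlies many later integrators, see e.g.\ \cite{processed}, \cite{acta}, \cite{nagar}. They prove two estimates of the energy error for the harmonic oscillator. The first \cite[Proposition 2]{bcs} holds at each point of phase space and has size $\sqrt\rho$. The second \cite[Proposition 3]{bcs} has size $\rho$, but is only an average at stationarity. The difference is large. For their three-stage method $\rho\approx7\times10^{-5}$, so that the second estimate covers Gaussian targets with some $14{,}000$ variates and the first only some $120$.

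We show that, for any one integrator, the pessimistic estimate is the one that governs the worst starting point (Proposition \ref{prop:trap} and Theorem \ref{th:lower}). We then show that two integrators achieve the optimistic one. Each splitting has a {\em partner}, obtained by exchanging drifts and kicks; position Verlet is the partner of velocity Verlet. Partners have the same $\rho$, and in \cite[Section 6.2]{bcs} one of them is discarded. However, on Gaussian targets their errors of size $\sqrt\rho$ are exactly opposite, so that the stationary estimate becomes a {\em pointwise identity} for the average of the two (Theorem \ref{th:identity}). It is therefore enough to toss a coin before each trajectory. Under a sign condition, which Verlet satisfies and a slight rescaling of the coefficients enforces in general, this gives a reversible chain that converges rapidly from every point with the step-length appropriate to stationarity (Theorem \ref{th:mixing}). In this sense the coin squares the number of variates that a given integrator can handle from an arbitrary start.

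The difficulty with the transient phase is well known for velocity Verlet. With one time-step per proposal, HMC is the Metropolis adjusted Langevin algorithm (MALA). On the standard Gaussian its cost is of order $d^{1/3}$ at or near stationarity \cite{rr}, \cite{chewi}, but Christensen, Roberts and Rosenthal \cite{crr} found the order $d^{1/2}$ when it starts at the mode. With longer trajectories the stationary cost is $d^{1/4}$ \cite{beskos}, while Lee, Shen and Tian \cite[Theorem 4]{lst} proved that each fixed choice of step-length and number of time-steps needs order $\kappa\sqrt{d/\log d}$ force evaluations per relaxation time on some Gaussian of condition number $\kappa$. They left open a corresponding bound for the mixing time. Theorem \ref{th:lower} supplies its dependence on $d$, without the logarithm and for adaptively chosen parameters.

Existing upper bounds of order $d^{1/4}$ avoid the transient phase of the Metropolized chain. Apers, Gribling and Szil\'agyi \cite{ags} sample from Gaussians with $\sqrt\kappa\,d^{1/4}$ force evaluations, up to logarithmic factors, by first running a different, unadjusted chain to produce a warm start. Recent work on non-Gaussian targets likewise assumes a warm start \cite{resonance}, produces one with an unadjusted chain \cite{zac}, or starts in a set of high probability \cite{ober}. For Gaussians we obtain the exponents of \cite{ags}, and the exponent $1/3$ for Langevin proposals, with one reversible chain, from every point, with a single logarithmic factor and with a step-length that depends neither on the starting point nor on the accuracy (Corollary \ref{cor}).

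Some of the ingredients are not new. The relation between the matrices of two partners is a remark in \cite[Section 4.1]{bcs}. Bou-Rabee and Marsden \cite[Appendix A]{marsden} mention a random choice between position and velocity Verlet as an example of an integrator that may be Metropolized. Squaring an error by mixing approximations whose errors are opposite is a known device in quantum computation \cite{campbell}. We are not aware of an earlier statement of the identity or of its consequences for the transient phase.

Section 2 fixes the notation and describes the algorithm. Section 3 contains the lower bounds for one integrator. Sections 4 and 5 deal with the energy error and with the convergence of the paired algorithm. Section 6 examines what remains for non-Gaussian targets and Section 7 concludes.

\section{The algorithm and the model problem}

\subsection{Splitting integrators and their partners}

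The target has density $\pi(q)\propto\exp(-V(q))$ in $\R^d$ and the energy is $H=A+B$, with $A=\frac12p^TM^{-1}p$ and $B=V(q)$. The flows of $A$ and $B$ are the {\em drift} and the {\em kick},
$$
\varphi^A_t(q,p)=(q+tM^{-1}p,\,p),\qquad \varphi^B_t(q,p)=(q,\,p-t\nabla V(q)).
$$
By an {\em integrator} we mean a palindromic composition with real coefficients,
$$
\psi_h=\varphi^A_{a_1h}\circ\varphi^B_{b_1h}\circ\varphi^A_{a_2h}\circ\cdots\circ\varphi^B_{b_1h}\circ\varphi^A_{a_1h},
$$
or one of the same kind that begins and ends with a kick. It is {\em consistent} if the drift coefficients and the kick coefficients each add up to 1. Consistent or not, $\psi_h$ is reversible and preserves volume. A step of HMC draws $p\sim N(0,M)$, performs $I\ge1$ time-steps, and accepts the new position with probability $\min(1,e^{-\Delta})$, where $\Delta=H(\psi_h^I(q,p))-H(q,p)$. This transition is reversible with respect to $\pi$ \cite{acta}.

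The {\em partner} of $\psi_h^+=\psi_h$ is the integrator $\psi_h^-$ obtained by interchanging the letters $A$ and $B$ while keeping the sequence of coefficients. Table \ref{tab} describes the {\em paired algorithm}. As a mixture of HMC transitions, it is reversible with respect to $\pi$ for every $V$. If $\psi_h$ has $r$ stages, either choice of sign costs at most $rI+1$ force evaluations. We denote the two energy errors by $\Delta_+$ and $\Delta_-$.

\begin{table}
\hrule\medskip
Given the current position $q$:
\begin{enumerate}
\item Draw $(h,I)$ from a fixed distribution, which may be concentrated at one point.
\item Draw, independently, a sign $\pm$ with equal probabilities and $p\sim N(0,M)$.
\item Compute $(q^*,p^*)=(\psi_h^\pm)^I(q,p)$ and $\Delta_\pm=H(q^*,p^*)-H(q,p)$.
\item Move to $q^*$ with probability $\min(1,e^{-\Delta_\pm})$; otherwise remain at $q$.
\end{enumerate}
\hrule
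\caption{\em One step of the paired algorithm. Only one trajectory is computed.}
\label{tab}
\end{table}

\subsection{Gaussian targets}

Until the end of Section 5 the target is Gaussian. A linear change of variables \cite[Section 4.2]{bcs} provides coordinates $(x,p)$ in which $H=\frac12(|x|^2+|p|^2)$ and $\pi$ is the standard normal distribution. The drift becomes $x_j\mapsto x_j+t\omega_jp_j$ and the kick $p_j\mapsto p_j-t\omega_jx_j$, where the $\omega_j>0$ are the frequencies. We put $\kappa=\omega_{\max}^2/\omega_{\min}^2$.

Unless otherwise stated, all the values $\omega_jh$ are assumed to be stable. Then \cite[Section 4.1]{bcs} the effect of $I$ time-steps on $(x_j,p_j)$ is given by the matrix
\begin{equation}\label{eq:matrix}
\left[\begin{matrix}c_j&e^{\lambda_j}s_j\\-e^{-\lambda_j}s_j&c_j\end{matrix}\right],
\qquad c_j=\cos(I\theta_j),\quad s_j=\sin(I\theta_j).
\end{equation}
Here $\theta_j=\theta(\omega_jh)$ and $\lambda_j=\lambda(\omega_jh)$ do not depend on $I$. The quantity $\chi$ of \cite{bcs} is $e^\lambda$; it is made positive by choosing the sign of $\theta$. In this notation
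\begin{equation}\label{eq:rho}
\rho_j=\rho(\omega_jh)=2\sinh^2\lambda_j,
\end{equation}
and at stationarity $\E(\Delta)=\sum_js_j^2\rho_j$. For velocity Verlet and $0<z<2$,
\begin{equation}\label{eq:verlet}
e^{-2\lambda(z)}=1-z^2/4,\qquad \sin^2\theta(z)=z^2(1-z^2/4).
\end{equation}

The proposal has components $y_j=c_jx_j+e^{\lambda_j}s_jp_j$. Since (\ref{eq:matrix}) conserves $e^{-2\lambda_j}x_j^2+p_j^2$,
\begin{equation}\label{eq:delta}
\Delta=\frac12\sum_jk_j(y_j^2-x_j^2),\qquad k_j=1-e^{-2\lambda_j},
\end{equation}
or, after substituting for $y_j$,
\begin{equation}\label{eq:delta2}
\Delta=\frac12\sum_j\Big(s_j^2(e^{-2\lambda_j}-1)x_j^2+4c_js_j\sinh\lambda_j\;x_jp_j+s_j^2(e^{2\lambda_j}-1)p_j^2\Big).
\end{equation}

Conjugation by the rotation $(x_j,p_j)\mapsto(p_j,-x_j)$ interchanges drift and kick. Applying it to (\ref{eq:matrix}), we see that {\em the partner has the same $\theta_j$ and has $-\lambda_j$ in place of $\lambda_j$.} When we deal with a pair, $\lambda_j$ refers to $\psi_h^+$.

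Below, $C$ denotes positive absolute constants, not always the same, and the distance between two distributions is the total variation distance.

\section{One integrator: lower bounds}

Every integrator has a point, with no coordinate farther than $\sqrt2$ standard deviations from the mean, where the acceptance probability is controlled by $\sqrt\rho$.

\begin{proposition}\label{prop:trap}
Fix an integrator and $h$. Let $x_j=0$ if $\lambda_j\ge0$ and $x_j=\sqrt2$ if $\lambda_j<0$. For every $I$, the probability that a proposal from $x$ is accepted is at most
$$
\exp\Big(-\sum_js_j^2\,e^{-|\lambda_j|}\sqrt{\rho_j/2}\Big).
$$
\end{proposition}
{\em Proof.} The probability is at most $\E(e^{-\Delta})$, the expectation being over $p$. With $W_j=1+(e^{2\lambda_j}-1)s_j^2$, a Gaussian integration in (\ref{eq:delta}) gives
$$
\E(e^{-\Delta})=\prod_jW_j^{-1/2}\exp\Big(\frac{x_j^2}{2}\big(1-W_j^{-1}\big)\Big).
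$$
If $\lambda_j\ge0$, concavity of the logarithm yields $\log W_j\ge2\lambda_js_j^2\ge(1-e^{-2\lambda_j})s_j^2$. If $\lambda_j<0$, the inequality $1-1/W\le\log W$ bounds the $j$-th factor by $W_j^{1/2}\le\exp((W_j-1)/2)$. In both cases the factor is at most $\exp(-\frac12s_j^2(1-e^{-2|\lambda_j|}))$, and $\frac12(1-e^{-2|\lambda_j|})=e^{-|\lambda_j|}\sqrt{\rho_j/2}$. $\Box$
\medskip

One might hope to escape by means of short trajectories, for which the $s_j$ are small, or by varying $h$ during the burn-in. The next result limits both strategies.

\begin{theorem}\label{th:lower}
Let all $\omega_j=1$ and $d\ge32$. Run HMC with one integrator. The parameters of each step may depend in any way on the past, but are chosen before the momentum is drawn. Suppose that the distribution of the final position is within distance $1/4$ of $\pi$.
\begin{enumerate}
\item Let $h$ be fixed, with $0<\rho(h)\le1$, and let the numbers of time-steps be arbitrary. Start at $x=0$ if $\lambda(h)>0$ and at a point with $|x|^2=2d$ if $\lambda(h)<0$. If the run has $n$ steps, then
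$$
n\ge\tfrac15\,d\sqrt{\rho(h)}.
$$
\item Let the integrator be velocity Verlet, started at $x=0$, or position Verlet, started at a point with $|x|^2=2d$. Let both the step-lengths, stable or not, and the numbers of time-steps be arbitrary. If the run uses at most $R$ time-steps in all, then
$$
R\ge\tfrac1{24}\sqrt d.
$$
\end{enumerate}
\end{theorem}
{\em Proof.} Put $Z=\min(|x|^2,2d)$. The {\em progress} of a step is the positive part of the increase in $Z$ if the start is $0$, and the positive part of the decrease in $Z$ otherwise. By Chebyshev's inequality the shell $d/2<|x|^2<3d/2$ has probability at least $1-8/d\ge3/4$ under $\pi$. The run thus ends in the shell with probability at least $1/2$, and so {\em the expected total progress is at least $d/4$.}

By (\ref{eq:delta}), $\Delta=\frac12k(|y|^2-|x|^2)$, where $k$ has the sign of $\lambda$. Hence a proposal that would make progress has $\Delta>0$, makes progress at most $2\Delta/|k|$, and is accepted with probability $e^{-\Delta}$. Conditionally on the past and on the parameters of the step, the expected progress $g$ therefore satisfies
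\begin{equation}\label{eq:progress}
g\le\frac{2}{e|k|}.
\end{equation}
In the first item this gives $n\ge e|k|d/8$. Now $|k|=e^{-\lambda}\sqrt{2\rho}$, and $\rho\le1$ implies $e^\lambda\le2$. Since $e\sqrt2/16>1/5$, the first item follows.

For the second item it is enough to prove $g\le6I\sqrt d$, because then $6R\sqrt d\ge d/4$. For $h<2$, (\ref{eq:verlet}) shows that both versions of Verlet have $|k|\ge h^2/4$, so that $g\le3/h^2$. Also $s^2\le I^2\sin^2\theta\le I^2h^2$.

For velocity Verlet, the relation $\Delta=\frac{h^2}{8}(|y|^2-|x|^2)$ is a polynomial identity in $h$. Thus $g\le3/h^2$ for all $h>0$, which settles the case $h\ge1$. If $h<1$, then $e^{2\lambda}\le4/3$. Writing $x=|x|\hat x$ with $|\hat x|=1$ and maximizing over $|x|$, we find
$$
|y|^2-|x|^2=-s^2|x|^2+2cse^\lambda x\cdot p+e^{2\lambda}s^2|p|^2\le e^{2\lambda}\big((\hat x\cdot p)^2+s^2|p|^2\big).
$$
Hence $g\le2+2dI^2h^2$.

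For position Verlet and any $h>0$, write $y=cx+bp$. Here $c=T_I(1-h^2/2)$, with $T_I$ the Chebyshev polynomial, so that $|c|\ge1$ if $h\ge2$. We may assume $x\ne0$. Let $\zeta$ be the squared cosine of the angle between $x$ and $p$; its mean is $1/d$. Projection orthogonal to $p$ gives $|y|^2\ge\min(1,c^2)(1-\zeta)|x|^2$. The progress is then at most $2d\big((1-c^2)_++\zeta\big)$. Thus $g\le2$ if $h\ge2$, and $g\le2+2dI^2h^2$ if $h<2$.

In the cases not yet settled, $g\le\min(3/h^2,\,2+2dI^2h^2)\le2+I\sqrt{6d}\le6I\sqrt d$. $\Box$

\section{Two integrators: the energy error}

The bad points of an integrator are good points for its partner. The precise statement is as follows.

\begin{theorem}\label{th:identity}
Fix $h$ and $I$ and let $a(x)$ be the probability that a proposal of the paired algorithm from $x$ is accepted.
\begin{enumerate}
\item For every integrator and every $(x,p)$,
\begin{equation}\label{eq:identity}
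\frac{\Delta_++\Delta_-}{2}=\sum_js_j^2\rho_j\,\frac{x_j^2+p_j^2}{2}.
\end{equation}
Consequently $a(x)\ge\frac12\exp\big(-\frac12\sum_js_j^2\rho_j(1+x_j^2)\big)$.
\item If $\lambda_j\ge0$ and $\rho_j\le\rho_*$ for all $j$, then, for every $(x,p)$,
\begin{equation}\label{eq:uniform}
\min(\Delta_+,\Delta_-)\le2\rho_*|p|^2.
\end{equation}
Consequently $a(x)\ge\frac12\exp(-2d\rho_*)$ for all $x\in\R^d$.
\end{enumerate}
\end{theorem}
{\em Proof.} Add (\ref{eq:delta2}) to the same formula with $-\lambda_j$ in place of $\lambda_j$. The cross terms cancel and $e^{2\lambda_j}+e^{-2\lambda_j}-2=2\rho_j$. This is (\ref{eq:identity}).

For (\ref{eq:uniform}) we use unequal weights. Let $\ell=\max_j\lambda_j$, which we may assume to be positive, and $t=2\ell$. Omitting the index $j$, the contribution of one oscillator to $e^t\Delta_++e^{-t}\Delta_-$ is
$$
2\sinh\lambda\,\Big(-\sinh(t-\lambda)\,s^2x^2+2\sinh t\;cs\,xp+\sinh(t+\lambda)\,s^2p^2\Big).
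$$
Maximize over $sx$ and use $\sinh(t+\lambda)\sinh(t-\lambda)\le\sinh^2t$. The contribution is at most
$$
\frac{2\sinh\lambda\,\sinh^2t}{\sinh(t-\lambda)}\,(c^2+s^2)p^2\le2\sinh^2t\;p^2 .
$$
Therefore $\min(\Delta_+,\Delta_-)\le|p|^2\sinh^2(2\ell)/\cosh(2\ell)\le4|p|^2\sinh^2\ell\le2\rho_*|p|^2$.

In both items we have a nonnegative upper bound $D$ for $\min(\Delta_+,\Delta_-)$. The coin selects the smaller error with probability at least $1/2$, so $a(x)\ge\frac12\E(e^{-D})\ge\frac12e^{-\E(D)}$. $\Box$
\medskip

{\em Remark.} The order $\rho$ cannot be improved. At stationarity, a Gaussian integration with the matrix (\ref{eq:matrix}) gives
$$
\E\min(1,e^{-\Delta_\pm})\le\E(e^{-\Delta_\pm/2})=\prod_j\big(1+\tfrac12s_j^2\rho_j\big)^{-1/2},
$$
and $\inf_xa(x)$ is no larger than this product.
\medskip

{\em Remark (rescaling).} Velocity Verlet satisfies the sign condition $\lambda_j\ge0$ by (\ref{eq:verlet}). Any other integrator may be made to satisfy it. Suppose that $\rho_j\le\rho_*$, so that $|\lambda_j|\le\delta=\sqrt{\rho_*/2}$ by (\ref{eq:rho}). Multiply all drift coefficients by $e^\delta$ and all kick coefficients by $e^{-\delta}$. This conjugates (\ref{eq:matrix}) by ${\rm diag}(e^{\delta/2},e^{-\delta/2})$, and thus keeps $\theta_j$ and adds $\delta$ to $\lambda_j$. The {\em rescaled} integrator has
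\begin{equation}\label{eq:rescaled}
0\le\lambda_j\le\sqrt{2\rho_*},
\end{equation}
and its $\rho_j$ are at most $4\rho_*+\mathcal O(\rho_*^2)$. It is not consistent, which does not affect the validity of the algorithm. The individual frequencies need not be known: if $\omega_{\max}h<\bar h$, one takes $\rho_*=\|\rho\|_{(\bar h)}=\sup_{0<z<\bar h}\rho(z)$, the quantity minimized in \cite{bcs}. Rescaling without the coin does not avoid the bounds of Section 3. Indeed, a consistent method has $\lambda(0+)=0$, so that adding a constant can at best halve $\sup_{0<z<\bar h}|\lambda(z)|$.
\medskip

As an illustration, take the three-stage method of \cite{bcs}, without rescaling, for which $\|\rho\|_{(3)}\approx7\times10^{-5}$. Let $d=10^4$, let all $\omega_jh$ be at the maximum of $\rho$, and suppose that $s_j^2=1/2$. The mean energy error at stationarity is about $0.35$. By Proposition \ref{prop:trap}, the method and its partner each have a point with $|x|^2\le2d$ where the acceptance probability is below $10^{-12}$. By Theorem \ref{th:identity}, the paired algorithm accepts with probability above $0.28$ at every such point, and its stationary acceptance rate is the average of those of the two methods.

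\section{Two integrators: convergence of the chain}

Frequent acceptance does not by itself imply fast convergence, because the accept/reject test biases the moves. We now bound the mixing time. To exclude periodicity we use the {\em lazy} paired algorithm, which at each step does nothing with probability $1/2$ and otherwise follows Table \ref{tab}.

\begin{theorem}\label{th:mixing}
Suppose that there are constants $0<\ell\le1/5$, $\mu\ge1$ and $\gamma>0$ such that, for every value of $(h,I)$ that may be drawn,
\begin{equation}\label{eq:hyp}
0\le\lambda_j\le\ell\quad(1\le j\le d),\qquad \ell^2\sum_js_j^2\le\mu,
\end{equation}
and such that, on average over $(h,I)$, $\E(s_j^2)\ge\gamma$ for each $j$. For a suitable absolute constant $C$, put $\tau=e^{C\mu}\gamma^{-1}$ if $(h,I)$ is not random and $\tau=e^{C\mu}\gamma^{-3}$ otherwise. Then the lazy paired algorithm has spectral gap at least $1/\tau$. Moreover, for every starting point $x\in\R^d$ and $0<\epsilon\le1/2$, its distribution after $n$ steps is within distance $\epsilon$ of $\pi$ if
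$$
n\ge\tau\log\frac{d+|x|^2}{\gamma\epsilon}.
$$
\end{theorem}

The proof takes up the next four subsections. The passage from overlap of transitions to conductance and then to mixing is standard, see e.g.\ \cite{cdwy}. The steps specific to the paired algorithm are Lemmas \ref{lem:overlap} and \ref{lem:burn}. We write $\eta=\frac14e^{-40\mu}$.

\subsection{Overlap of the transitions}

\begin{lemma}\label{lem:overlap}
Fix $(h,I)$ satisfying (\ref{eq:hyp}) and let $K$ be the kernel of Table \ref{tab} for these values. Let $x\in\R^d$ and $x_j'=x_j+s_jv_j$, where $|v|\le2/5$. Then $K(x,\cdot)$ and $K(x',\cdot)$ dominate a common measure of mass at least $\eta$. Furthermore $a(x)\ge\eta$.
\end{lemma}
{\em Proof.} For $|t|\le1/5$ we have $\frac32|t|\le|e^{2t}-1|\le\frac52|t|$ and $|\sinh t|\le\frac54|t|$. Put
$$
u^2=\sum_js_j^2\lambda_j^2(1+x_j^2),\qquad u\ge0,
$$
and let $m_\pm$ be the mean of $\Delta_\pm(x,p)$ with respect to $p$. By (\ref{eq:delta2}), the corresponding variance is
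$$
\frac12\sum_js_j^4(e^{\pm2\lambda_j}-1)^2+4\sum_jc_j^2s_j^2x_j^2\sinh^2\lambda_j\le9u^2 .
$$
By (\ref{eq:identity}), $\min(m_+,m_-)\le2u^2$. By (\ref{eq:delta2}) and (\ref{eq:hyp}),
$$
m_+\le\sum_js_j^2\lambda_j\Big(2-\frac34(1+x_j^2)\Big)\le\frac1\ell\Big(2\mu-\frac34u^2\Big).
$$
If $u^2\ge8\mu$, this is at most $-2u^2$. If $u^2<8\mu$, then $2u^2\le32\mu-2u^2$. In either case there is a sign, which we now fix, for which $m_\pm\le32\mu-2u^2$. By Chebyshev's inequality,
$$
\Delta_\pm(x,p)\le32\mu-2u^2+6u
$$
for $p$ in a set $E$ of probability at least $3/4$.

Let $w_j=e^{\mp\lambda_j}c_jv_j$, so that $|w|\le1/2$. The initial conditions $(x,p)$ and $(x',p-w)$ lead to the same proposal $y$. By (\ref{eq:delta}) their energy errors differ by at most
$$
\frac54\sum_j\lambda_j\big(2|s_jx_jv_j|+v_j^2\big)\le\frac52u|v|+\frac14|v|^2\le u+1 .
$$
Since $-2u^2+7u+1\le8$, both errors are at most $40\mu$ when $p\in E$.

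Let $\phi$ be the standard normal density in $\R^d$. The accepted moves from $x$, and also those from $x'$, dominate the image under $p\mapsto y$ of the measure
$$
\tfrac12e^{-40\mu}\,1_E(p)\min\big(\phi(p),\phi(p-w)\big)\,dp .
$$
By Pinsker's inequality the two normal distributions here are at distance at most $|w|/2\le1/4$. The mass of the measure is therefore at least $\frac12e^{-40\mu}(\frac34-\frac14)=\eta$. $\Box$

\subsection{Conductance}

For the kernel $K$ of Table \ref{tab} and $0<v\le1/2$, set
$$
Q(\Omega)=\int_\Omega K(x,\Omega^c)\,d\pi(x),\qquad
\Phi(v)=\inf_{0<\pi(\Omega)\le v}\frac{Q(\Omega)}{\pi(\Omega)} .
$$

\begin{lemma}\label{lem:cond}
Under the hypotheses of Theorem \ref{th:mixing}, $\Phi(1/2)\ge\eta\gamma/56$. If $(h,I)$ is not random, then also
\begin{equation}\label{eq:profile}
\Phi(v)^2\ge C^{-1}\eta^2\min\big(1,\gamma\log(1/v)\big).
\end{equation}
\end{lemma}
{\em Proof.} Let $0<\pi(\Omega)\le1/2$. To begin with, fix $(h,I)$ and let $K$ and $Q$ refer to these values. Define
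$$
\Omega_1=\{x\in\Omega:K(x,\Omega^c)<\eta/2\},\qquad
\Omega_2=\{x\notin\Omega:K(x,\Omega)<\eta/2\},
$$
and let $\Omega_3$ be the rest of $\R^d$. Reversibility gives $Q(\Omega)=Q(\Omega^c)$, whence
\begin{equation}\label{eq:three}
\pi(\Omega_3)\le4Q(\Omega)/\eta .
\end{equation}
By Lemma \ref{lem:overlap}, no $x\in\Omega_1$ and $x'\in\Omega_2$ are related by $x_j'=x_j+s_jv_j$ with $|v|\le2/5$.

We compare $K$ with an exact rotation, by an interpolation argument of the kind used in \cite{ledoux}. For this purpose we may shrink $\Omega_1$ and $\Omega_2$ to compact sets, at the price of an arbitrarily small increase in $\pi(\Omega_3)$. By compactness, the separation just noted persists if the $|s_j|$ are replaced by slightly larger, positive numbers $\tilde s_j$. Measure distances in the norm $(\sum_jz_j^2/\tilde s_j^2)^{1/2}$ and put $f=(1-\frac52{\rm dist}(\cdot,\Omega_1))_+$. This Lipschitz function equals 1 on $\Omega_1$ and 0 on $\Omega_2$. Almost everywhere, its gradient vanishes outside $\Omega_3$ and satisfies $\sum_js_j^2(\partial_jf)^2\le(5/2)^2$.

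Let $x$ and $\xi$ be independent standard normal vectors and set
$$
z_j(t)=x_j\cos(t\vartheta_j)+\xi_j\sin(t\vartheta_j),\qquad\vartheta_j=\arcsin|s_j|\le2|s_j| .
$$
For each $t$, $z(t)$ has distribution $\pi$ and is independent of $\dot z(t)$, whose components are independent $N(0,\vartheta_j^2)$ variables. Hence $\E|\frac{d}{dt}f(z(t))|\le5\pi(\Omega_3)$. Since $|1_\Omega-f|\le1_{\Omega_3}$,
$$
\E\big|1_\Omega(z(1))-1_\Omega(z(0))\big|\le7\pi(\Omega_3).
$$
The left-hand side equals $2\langle1_\Omega,(1-G)1_\Omega\rangle_{L^2(\pi)}$, where $G$ is the Markov operator of the transition $z(0)\mapsto z(1)$. By (\ref{eq:three}),
\begin{equation}\label{eq:compare}
Q(\Omega)\ge\frac\eta{14}\,\langle1_\Omega,(1-G)1_\Omega\rangle_{L^2(\pi)} .
\end{equation}
The products of Hermite polynomials are eigenfunctions of $G$, with eigenvalues $\prod_j|c_j|^{n_j}$. As $\E|c_j|\le1-\gamma/2$, the average of $G$ over $(h,I)$ has spectral gap at least $\gamma/2$. Averaging (\ref{eq:compare}) gives $Q(\Omega)\ge\frac\eta{14}\frac\gamma2\pi(\Omega)\pi(\Omega^c)$, which proves the first claim.

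Now let $(h,I)$ be fixed, so that $|s_j|\ge\sqrt\gamma$, and return to the original sets $\Omega_i$. If $\pi(\Omega_1)\le\pi(\Omega)/2$, then (\ref{eq:three}) gives $Q(\Omega)\ge\eta\pi(\Omega)/8$. Otherwise write $\pi(\Omega_1)=\mathcal N(-z)$, with $\mathcal N$ the standard normal distribution function and $z\ge0$. The Euclidean neighborhood of $\Omega_1$ of radius $t=\frac25\sqrt\gamma$ does not meet $\Omega_2$. By the Gaussian isoperimetric inequality \cite{borell} it has probability at least $\mathcal N(-z+t)$. Thus
$$
\pi(\Omega_3)\ge\mathcal N(-z+t)-\mathcal N(-z)\ge te^{-t^2/2}\mathcal N'(z)
\ge C^{-1}t\,\mathcal N(-z)\sqrt{-\log\mathcal N(-z)} ,
$$
where the last step is the usual estimate of the normal tail. Since $\pi(\Omega)/2\le\mathcal N(-z)\le\pi(\Omega)$, (\ref{eq:profile}) follows from (\ref{eq:three}). $\Box$

\subsection{The burn-in}

Conductance bounds apply to initial distributions with a density in $L^2(\pi)$. The next lemma shows that the chain produces such a density by itself. The idea is that $n$ accept/reject decisions have only $2^n$ outcomes, so that they cannot distort the distribution by more than that factor.

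\begin{lemma}\label{lem:burn}
Under the hypotheses of Theorem \ref{th:mixing}, start the lazy chain $X_n$ at $x$ and let
$$
n_0=\Big\lceil\frac2{\eta\gamma}\log\frac{8(d+|x|^2)}\epsilon\Big\rceil .
$$
There is an event $\mathcal G$ of probability at least $1-\epsilon/2$, determined by the first $n_0$ steps, conditionally on which $X_{n_0}$ has a density $f$ with respect to $\pi$ that satisfies $\log\|f\|_{L^2(\pi)}\le C(n_0+\mu/\gamma)$.
\end{lemma}
{\em Proof.} Draw parameters, a sign and a momentum at every step, including the idle ones. Let $\Theta$ be the list of the parameters and signs of the first $n_0$ steps. For $J\subset\{1,\dots,n_0\}$, let $g_j$ be the product of the values of $c_j$ over the steps in $J$. Call $(\Theta,J)$ {\em good} if
$$
\sum_jg_j^2(1+x_j^2)\le1/4 .
$$
Let $J^*$ be the random set of steps at which a proposal is made and accepted, and let $\mathcal G$ be the event that $(\Theta,J^*)$ is good. Conditionally on the past and on $(h,I)$, a step belongs to $J^*$ with probability at least $\eta/2$, by Lemma \ref{lem:overlap}. If it does, it multiplies $g_j^2$ by $1-s_j^2$. Hence $\E(g_j^2)\le(1-\eta\gamma/2)^{n_0}$ for $J=J^*$, and Markov's inequality gives $\Prob(\mathcal G^c)\le\epsilon/2$.

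For a deterministic set $J$, let $Y^J$ be the point reached from $x$ by carrying out the moves in $J$, and no others, without any test and with the momenta drawn for those steps. Then $X_{n_0}=Y^{J^*}$, so that for each Borel set $\Omega$
\begin{equation}\label{eq:union}
\Prob(X_{n_0}\in\Omega,\ \mathcal G)\le\sum_J\Prob\big(Y^J\in\Omega,\ (\Theta,J)\mbox{ is good}\big).
\end{equation}
Given $\Theta$, the components of $Y^J$ are independent and normal, with means $g_jx_j$. A move changes the variance $v_j$ into $c_j^2v_j+e^{\pm2\lambda_j}s_j^2$. By induction,
$$
(1-g_j^2)e^{-2\ell}\le v_j\le(1-g_j^2)e^{2\ell}.
$$
If $(\Theta,J)$ is good, it follows that $|v_j-1|\le1/2$ and $|v_j-1|\le g_j^2+\frac52\ell$. The squared $L^2(\pi)$ norm of the conditional density of $Y^J$ is then
$$
\prod_j\frac{\exp\big(g_j^2x_j^2/(2-v_j)\big)}{\sqrt{1-(v_j-1)^2}}
\le\exp\sum_j\big(2g_j^2x_j^2+(v_j-1)^2\big)\le\exp(1+13d\ell^2).
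$$
Averaging the last condition in (\ref{eq:hyp}) gives $d\ell^2\le\mu/\gamma$. By (\ref{eq:union}), Minkowski's inequality and $\Prob(\mathcal G)\ge1/2$, we obtain $\|f\|_{L^2(\pi)}\le2^{n_0+1}\exp(\frac12+\frac{13}2\mu/\gamma)$. $\Box$

\subsection{Proof of Theorem \ref{th:mixing}}

Let $\mathcal E(f)=\langle f,(1-K)f\rangle_{L^2(\pi)}$. Cheeger's inequality for reversible kernels \cite{lawler} states that $\mathcal E(f)\ge\frac12\Phi(1/2)^2\,{\rm Var}_\pi f$, and that $\mathcal E(g)\ge\frac12\Phi(v)^2\|g\|^2_{L^2(\pi)}$ if $g\ge0$ and $\pi(g>0)\le v$. The first form and Lemma \ref{lem:cond} give the spectral gap.

Let $f$ be a probability density with respect to $\pi$ and $u={\rm Var}_\pi f$. Since the spectrum of $(1+K)/2$ lies in $[0,1]$, a step of the lazy chain reduces $u$ by at least $\mathcal E(f)/2$. It therefore reduces $\log u$ by at least $\Phi(1/2)^2/4$. For $u\ge8$ we can say more, by arguing as in \cite{goel}. The function $g=(f-u/4)_+$ has $\pi(g>0)\le4/u$, $\mathcal E(g)\le\mathcal E(f)$ and $g^2\ge f^2-uf/2$, so that $\|g\|^2_{L^2(\pi)}\ge u/2$. In that case $\log u$ falls by at least $\Phi(4/u)^2/8$.

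Put $\Lambda=\log((d+|x|^2)/(\gamma\epsilon))$ and begin with the density of Lemma \ref{lem:burn}. Both $n_0$ and the initial value of $\log u$ are at most $e^{C\mu}\Lambda/\gamma$. Once $u\le\epsilon^2$, the distance from $\pi$ is at most $\Prob(\mathcal G^c)+\frac12\sqrt u\le\epsilon$, so it remains to count the steps until this happens.

In general each step reduces $\log u$ by at least $C^{-1}\eta^2\gamma^2$, and $e^{C\mu}\Lambda/\gamma^3$ steps suffice. If $(h,I)$ is not random, (\ref{eq:profile}) shows that the reduction is at least
$$
C^{-1}\eta^2\min\big(1,\gamma\max(1,\log u)\big).
$$
It then takes at most $e^{C\mu}\Lambda/\gamma$ steps to reach $\log u\le1/\gamma$, at most $C\eta^{-2}\gamma^{-1}\log(2/\gamma)$ more to reach $\log u\le1$, and at most $C\eta^{-2}\gamma^{-1}\log(1/\epsilon)$ more to reach $u\le\epsilon^2$. The total is at most $e^{C\mu}\Lambda/\gamma$. $\Box$

\subsection{Choice of parameters}

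\begin{corollary}\label{cor}
Consider a Gaussian target, any starting point $x$ and $0<\epsilon\le1/2$, and put $L=\log((d+|x|^2)/\epsilon)$. The lazy paired algorithm comes within distance $\epsilon$ of $\pi$ with the following effort.
\begin{enumerate}
\item Take any integrator and a fixed $h$ with $\rho_j\le\rho_*\le1/d$ for all $j$, where $d\ge50$. Rescale it as in (\ref{eq:rescaled}). Draw $I$ uniformly from $\{1,\dots,I_{\max}\}$, where $I_{\max}|\sin\theta_j|\ge2$ for all $j$. Then $CL$ steps suffice and the spectral gap is at least $1/C$.
\item Take velocity and position Verlet, $h=d^{-1/4}/\omega_{\max}$, and $I$ uniform in $\{1,\dots,\lceil3\sqrt\kappa\,d^{1/4}\rceil\}$. Then $C\sqrt\kappa\,d^{1/4}L$ force evaluations suffice and the spectral gap is at least $1/C$.
\item Take velocity and position Verlet, $h=d^{-1/6}/\omega_{\max}$ and $I=1$. Then $C\kappa d^{1/3}(L+\log\kappa)$ force evaluations suffice and the spectral gap is at least $1/(C\kappa d^{1/3})$.
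\end{enumerate}
\end{corollary}
{\em Proof.} For $I$ uniform in $\{1,\dots,I_{\max}\}$, summation of the cosines gives
$$
\E(s_j^2)\ge\frac12-\frac1{2I_{\max}|\sin\theta_j|}.
$$
In the first item, Theorem \ref{th:mixing} thus applies with $\ell=\sqrt{2/d}$, $\mu=2$, $\gamma=1/4$. For velocity Verlet and $z\le1$, (\ref{eq:verlet}) implies $0\le\lambda(z)\le z^2/6$ and $\frac34z^2\le\sin^2\theta(z)\le z^2$. In the second item we may take $\ell=d^{-1/2}/6$, $\mu=1$, $\gamma=1/4$. In the third we may take $\ell=d^{-1/3}/6$, $\mu=1$, $\gamma=\frac34\kappa^{-1}d^{-1/3}$. $\Box$
\medskip

When $d<50$, the first item holds with the same proof if $\rho_*\le1/50$. The interesting case is that of large $d$. On an isotropic target with $\rho=1/d$, the integrator alone needs $\sqrt d/5$ steps from a point with $|x|^2\le2d$, and the rescaled pair needs $C\log d$. For Verlet and $\kappa=1$, the last two items should be compared with the bound $\sqrt d/24$ of Theorem \ref{th:lower}. The exponents $1/4$ and $1/3$ are those of the stationary theory \cite{beskos}, \cite{rr}, and no other randomization of the two Verlet schemes improves the spectral gaps.

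\begin{proposition}\label{prop:sharp}
Let all $\omega_j=1$. Suppose that at each step the version of Verlet, $h\in(0,2)$ and $I$ are drawn from a fixed joint distribution. Then the spectral gap is at most $C\,\E(I)\,d^{-1/4}$. If $I=1$ always, it is at most $Cd^{-1/3}$.
\end{proposition}
{\em Proof.} We use the test function $|x|^2$, whose variance is $2d$. Fix the parameters and put $D=|y|^2-|x|^2=2\Delta/k$. By reversibility and $|k|\ge h^2/4$, the Dirichlet form is
$$
\mathcal E=\E\big(D^2e^{-\Delta}1_{\Delta>0}\big)\le Ch^{-4}.
$$
In particular $\mathcal E\le C$ if $h>1$. If $h\le1$, the formula $D=s^2(e^{2\lambda}|p|^2-|x|^2)+2cse^\lambda x\cdot p$ gives $\mathcal E\le\E(D^2)\le Cs^2d\,(1+s^2h^4d)$. Considering separately $s^2h^4d\le1$ and $s^2h^4d>1$, we find
$$
\mathcal E\le C\min(h^{-4},s^2d)\le C\min(h^{-4},I^2h^2d,d).
$$
The geometric mean with weights $\frac14,\frac12,\frac14$ bounds the last minimum by $Id^{3/4}$. For $I=1$, the weights $\frac13,\frac23,0$ give $d^{2/3}$. Now average over the parameters. $\Box$

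\section{Non-Gaussian targets}

The paired algorithm is valid for any target, but (\ref{eq:identity}) relies on the symmetry between position and momentum in the harmonic oscillator. To see what remains without it, let $M$ be the identity and $V(q)=\sum_jU_j(q_j)$. We assume that the $U_j$ belong to a fixed finite set of smooth potentials whose derivatives of each order $\ge2$ are bounded. The trajectory length $T=Ih$ is fixed and $h\to0$.

The modified Hamiltonian of a consistent integrator is $H+h^2(\alpha F_1+\beta F_2)+\mathcal O(h^4)$ \cite{hlw}, where
$$
F_1=\sum_jU_j''(q_j)p_j^2,\qquad F_2=\sum_jU_j'(q_j)^2 .
$$
In the notation of \cite{bcs}, $\alpha=k_{3,1}$ and $\beta=-k_{3,2}$. Velocity Verlet has $(\alpha,\beta)=(\frac1{12},-\frac1{24})$ and position Verlet $(-\frac1{24},\frac1{12})$. In each degree of freedom, the truncated modified Hamiltonian changes by $\mathcal O(h^5)$ per time-step and the global error is $\mathcal O(h^2)$. Under our assumptions the constants grow at most polynomially with the initial condition. Hence, for some $m$,
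\begin{equation}\label{eq:expansion}
\Delta=-h^2\big(\alpha[F_1]+\beta[F_2]\big)+\mathcal O\Big(h^4\sum_j(1+|q_j|+|p_j|)^m\Big),
\end{equation}
where $[F]$ is the increment of $F$ along the exact flow over $0\le t\le T$, and the implied constant does not depend on $d$.

We shall use the known fact that $\alpha+\beta$ cannot vanish if all the coefficients of the integrator are nonnegative, i.e.\ that such a method cannot have effective order four \cite{negative}, \cite{chin}. These coefficients form a convex set that contains a Verlet method, so that $\alpha+\beta>0$ throughout.

\begin{proposition}\label{prop:nongauss}
In the situation just described:
\begin{enumerate}
\item If $\nabla V(q)=0$, and $\max_j|q_j|$ and $dh^4$ stay bounded as $d\to\infty$, then the acceptance probability from $q$ of the paired Verlet algorithm is bounded away from $0$.
\item Let $\sin T\ne0$. For every sufficiently small $\varepsilon>0$ there is $b>0$ with the following property. For $d$ even, take the strongly convex potential and the point
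$$
V(q)=\frac12|q|^2-\varepsilon\sum_{j\ {\rm odd}}\cos q_j,\qquad q=(0,b,0,b,\dots,0,b).
$$
For each fixed consistent integrator with nonnegative coefficients, the acceptance probability from $q$ tends to $0$ as $h\to0$ and $dh^2\to\infty$. The same then holds for any fixed mixture of such integrators.
\end{enumerate}
\end{proposition}
{\em Proof.} Let $\Delta_+$ refer to velocity Verlet. The leading term of $\Delta_++2\Delta_-$ in (\ref{eq:expansion}) is $-h^2[F_2]/8$, which is nonpositive if $\nabla V(q)=0$. So $\min(\Delta_+,\Delta_-)$ is at most a nonnegative quantity of mean $\mathcal O(dh^4)$, and the first item follows as in Theorem \ref{th:identity}.

For the second item, consider one pair of consecutive coordinates and let $F_1,F_2$ refer to that pair. Along the exact flow $\frac{d}{dt}(F_1+F_2)=-\varepsilon p_1^3\sin q_1$. For a standard normal variable $\xi$ we have $\E(\xi^3\sin(u\xi))=(3u-u^3)e^{-u^2/2}$. Dominated convergence and the substitution $u=\sin t$ give
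$$
\lim_{\varepsilon\to0}\frac{\E[F_1+F_2]}{\varepsilon}
=-\int_0^{\sin T}(1-u^2)(3u-u^3)e^{-u^2/2}\,du<0,
$$
and $\E[F_1+F_2]$ does not depend on $b$. The first coordinate contributes $-2\sin^2T+o(1)$ to $\E[F_1-F_2]$ as $\varepsilon\to0$, and the second contributes $2(b^2-1)\sin^2T$. For small $\varepsilon$ we may therefore choose $b$ near $\sqrt2$ so that $\E[F_1]=\E[F_2]=-\sigma<0$. By (\ref{eq:expansion}) and the law of large numbers, $2\Delta/(dh^2)$ converges in probability to $(\alpha+\beta)\sigma>0$. Hence $\Delta\to\infty$ in probability. $\Box$
\medskip

{\em Remark.} A backward substep removes this obstruction. The composition of three Verlet substeps of lengths $\frac32h,-2h,\frac32h$ multiplies $(\alpha,\beta)$ by $2(\frac32)^3-2^3=-\frac54$. A convex combination of its energy error and that of Verlet has no $h^2$ term in (\ref{eq:expansion}). Choosing between the two with a coin thus keeps the acceptance probability bounded below whenever $\max_j|q_j|$ and $dh^4$ are bounded.

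\section{Conclusions}

On Gaussian targets, a splitting integrator that works at stationarity with about $1/\rho$ variates may need of the order of $d\sqrt\rho$ steps to get there. Choosing at random between the integrator and its partner restores the order $\rho$ at every point, which is the best possible, at a cost of at most one extra force evaluation per trajectory. For the Verlet method, and for other integrators after a small rescaling, this yields convergence from every starting point with the step-length of the stationary theory.

We have proved convergence bounds only for Gaussian targets, and have not tried to optimize the constants in Theorem \ref{th:mixing}. Proposition \ref{prop:nongauss} shows that the pointwise cancellation does not extend to all smooth log-concave targets if the coefficients are nonnegative. The performance of the paired algorithm in applications remains to be tested.

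\end{document}
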